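# A Weiszfeld-type algorithm for the convex ordered median problem with ℓ_p-norms: counterexamples and a short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Espejo, Rodríguez-Chía and Valero (2009) state that their descent algorithm converges to the optimal solution of the smoothed convex ordered median problem in the plane. That theorem is false as stated, and it fails on the data of their own first example. We give a short proof of a corrected version, for $1\le p\le 2$, positive demand weights and, as in their paper, finitely many points common to two bisectors. The iterates always converge, and the limit is optimal unless it lies in one of two explicit sets. Both exceptions occur. Two small changes to the algorithm remove them and give convergence to the optimum from every starting point, without the derivative hypothesis of the original theorem.

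*Keywords:* Continuous location; Ordered median problem; Weiszfeld algorithm; ℓ_p-norms

## 1. Introduction

A location model is largely determined by how it aggregates the distances to the clients. The ordered median function sorts the weighted distances and charges each one according to its rank. It thus covers the median, center, cent-dian and $k$-centrum objectives; see [1]. The classical method for the median objective is due to Weiszfeld [2]. Its extensions to ℓ_p distances are studied in [3–5], and [6] gives a modern account of the Euclidean case.

Espejo, Rodríguez-Chía and Valero [7] adapted this method to convex ordered median problems. Their main result, [7, Theorem 5.1], says that the iterates converge to the optimal solution of a smoothed problem provided that a certain derivative does not vanish. The argument uses ten lemmas, the implicit function theorem and a four-case selection of subsequences. Later work includes an algorithm for the Euclidean $k$-centrum problem [8] and a semidefinite reformulation [9]. We know of no other proof of that theorem, nor of a correction.

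Our purpose was to simplify the proof. **The theorem cannot be proved as printed, because it is false.** We give two counterexamples and prove a corrected theorem, under the assumptions listed in Section 2. It locates the possible non-optimal limits of the original algorithm, and it gives the full intended conclusion once two safeguards are added. The proof needs one descent inequality and a summation. It uses no result of [7] and no continuity of the algorithmic map.

The algorithm is that of [7], and the tools are classical. Lemma 2.1 is a quantitative form of the descent property in [3–5], proved by quadratic majorization as in [6]. The failures are instances of jamming, which is well known for feasible direction methods [10, 11]. Summing the decreases and keeping steps from vanishing near constraints are standard in that theory. Our second safeguard resembles the device in [6] of starting below the objective values of the singular points.

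Section 2 presents the model and the descent inequality. Section 3 describes the procedure of [7] and the counterexamples. Section 4 proves the corrected theorem, and Section 5 concludes.

## 2. The model

Fix $p\in[1,2]$, $\varepsilon>0$, points $a_1,\dots,a_M\in\mathbb R^2$, weights $\omega_i>0$, and $0\le\lambda_1\le\dots\le\lambda_M$ with $\lambda_M>0$. (A point of weight zero can be deleted together with $\lambda_1$.) The smoothed distances are
$$d_i(x)=\omega_i\|h_i(x)\|_p,\qquad h_{ij}(x)=\big((x_j-a_{ij})^2+\varepsilon^2\big)^{1/2},\quad j=1,2.$$
For a permutation $\beta$ of $\{1,\dots,M\}$, put
$$F_\beta=\sum_{i=1}^M\lambda_i d_{\beta_i},\qquad O_\beta=\{x: d_{\beta_1}(x)\le\dots\le d_{\beta_M}(x)\}.$$
The problem is to minimize the function $F$ that equals $F_\beta$ on each ordered region $O_\beta$. This function is called $F_\varepsilon$ in [7].

By the rearrangement inequality, $F=\max_\beta F_\beta$. Each $d_i$ is smooth and coercive. It is also strictly convex, because $h_{ij}$ is strictly convex in $x_j$ and the norm is convex and strictly increasing in each positive coordinate. Hence $F$ has compact sublevel sets and a unique minimizer $x^*$.

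For $i\ne k$, define the *bisector* and the *gap*
$$B_{ik}=\{x:d_i(x)=d_k(x)\},\qquad g_{ik}=\frac{|d_i-d_k|}{\omega_i+\omega_k}.$$
A *vertex* is a point on the bisectors of two different pairs. **We assume that the set $V$ of vertices is finite**, as [7] does in the paragraph following its Theorem 5.1. We also put
$$\delta=2^{1/p}\varepsilon^{1/2},\qquad \Gamma=\{x: g_{ik}(x)=\delta\text{ for some }i\ne k\}.$$

Let $G=\sum_i\mu_i d_i$, where the $\mu_i\ge0$ are not all zero. Its *Weiszfeld direction* $D$ at $x$ is given by
$$D_j=\frac{\partial_jG(x)}{C_j},\qquad C_j=\sum_i\mu_i c_{ij},\qquad c_{ij}=\omega_i\|h_i(x)\|_p^{1-p}\,h_{ij}(x)^{p-2}>0. \tag{1}$$

**Lemma 2.1.** *For $0\le K\le1$,*
$$G(x-KD)\le G(x)-\frac K2\sum_{j=1}^2\frac{(\partial_jG(x))^2}{C_j}.$$

**Proof.** Since $1\le p\le2$, the function $\omega_i(u_1^{p/2}+u_2^{p/2})^{1/p}$ is concave for $u_1,u_2>0$. At $u_j=h_{ij}(x)^2$, its value is $d_i(x)$ and its partial derivatives are $c_{ij}/2$. It lies below its tangent plane, so
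$$d_i(x+s)\le d_i(x)+\sum_j c_{ij}\Big((x_j-a_{ij})s_j+\tfrac12s_j^2\Big).$$
Here $c_{ij}(x_j-a_{ij})=\partial_jd_i(x)$. Multiply by $\mu_i$, sum over $i$, set $s=-KD$, and use $K-K^2/2\ge K/2$. □

## 3. Iterative procedure

We restate the procedure of [7, Section 4], in exact arithmetic. It stops if it reaches $x^*$. Otherwise it moves from the current iterate $x$ to a point $x^+$ as follows.

### 3.1. The iterate is not a vertex

Let $O_\beta$ and $O_{\beta'}$ be the regions containing $x$. If $x$ is on no bisector, then $\beta'=\beta$. Otherwise the two permutations differ by exchanging the tied pair. For $\alpha\in[0,1]$, set
$$G^\alpha=(1-\alpha)F_\beta+\alpha F_{\beta'},\qquad H=\max\{F_\beta,F_{\beta'}\},$$
and let $D^\alpha$ be the Weiszfeld direction of $G^\alpha$ at $x$. Note that
$$G^\alpha\le H\le F,\qquad G^\alpha(x)=F(x),\qquad H=F\ \text{ on }O_\beta\cup O_{\beta'}. \tag{2}$$
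Formulas (7), (9), (14) and (17) of [7] combine into three steps.

**Step 1 (stepsize).** Let $m$ be the smallest of the gaps $g_{\beta_t\beta_{t+1}}(x)$, $1\le t<M$, that exceed $\delta$. If there is none, let $m=\infty$. With $\eta_j=\max\{|D^0_j|,|D^1_j|\}$, put
$$K=\min\Big\{1,\frac{m-\delta}{\|\eta\|_p}\Big\}. \tag{3}$$

**Step 2 (trial point).** Write $y^\alpha=x-KD^\alpha$. Choose $\alpha\in[0,1]$ such that $y=y^\alpha$ satisfies
$$G^\alpha(y)=H(y). \tag{4}$$

**Step 3 (cut).** If $y\in O_\beta\cup O_{\beta'}$, put $x^+=y$. Otherwise the step is *cut*: $x^+$ is the first point of the segment $[x,y]$ on a bisector that does not contain $x$.

Condition (4) is automatic when $\beta=\beta'$. When $x\in B_{ik}$, the rule in [7] takes $\alpha=0$ if $y^0\in O_\beta$, and failing that $\alpha=1$ if $y^1\in O_{\beta'}$. If both tests fail, it takes a zero $\alpha^*$ of
$$\xi(\alpha)=d_i(y^\alpha)-d_k(y^\alpha).$$
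Each of these choices satisfies (4). The hypothesis of [7, Theorem 5.1] is $\xi'(\alpha^*)\ne0$.

We allow any $\alpha$ satisfying (4). One always exists, even when $\xi$ has no zero, a case that [7] does not treat. Indeed, if neither $0$ nor $1$ satisfies (4), then $(F_\beta-F_{\beta'})(y^\alpha)$ changes sign on $[0,1]$, and any zero will do.

The strict inequalities among the $d_i$ at $x$ persist along $[x,y]$ until a new bisector is met. So Step 3 is well defined, and
$$x^+=x+\rho(y-x)\in O_\beta\cup O_{\beta'},\qquad 0<\rho\le1, \tag{5}$$
with $\rho=1$ unless the step is cut.

### 3.2. The iterate is a vertex

We allow any $x^+$ with $F(x^+)<F(x)$. Appendix A verifies that the local search used in [7] returns such a point.

### 3.3. Two counterexamples

In the first example, the stepsize (3) prevents the iterates from crossing $\Gamma$.

**Example 3.1.** Take the data of [7, Examples 2.1 and 4.1]:
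$$a_1=(4,1),\quad a_2=(1,0),\quad \omega=(1,1),\quad \lambda=(1,2),\quad p=1.5,\quad \varepsilon=0.001,\quad x^0=(2.8,0.4).$$
There are no vertices. Put $g=(d_2-d_1)/2$. Then $g(x^0)\approx0.228$ and $\delta\approx0.050$.

The derivative of $(t^2+\varepsilon^2)^{1/2}$ is less than $1$ in absolute value. Therefore
$$|g(y)-g(x)|<\|y-x\|_p\qquad\text{for }y\ne x.$$
If $g(x)>\delta$, then (3) gives $\|y-x\|_p\le g(x)-\delta$ for the trial point $y$. Hence $g(y)>\delta$, and $x^+=y$. By induction, $g(x^q)>\delta$ for every $q$.

On the other hand, reflection in the point $(2.5,0.5)$ exchanges $d_1$ and $d_2$, so it preserves $F$. By uniqueness, this point is $x^*$, and $g(x^*)=0$. Consequently
$$\|x^q-x^*\|_p>\delta\qquad\text{for all }q.$$
No iterate is on the bisector, so the hypothesis on $\xi$ holds vacuously. This disproves [7, Theorem 5.1].

Requiring that hypothesis at every point of the bisector would not help. The same argument works for $p=2$. In that case every point of the bisector gives $y^\alpha=((1+\alpha)a_1+(2-\alpha)a_2)/3$, so $\alpha^*=1/2$ and $\xi'(\alpha^*)\neq0$.

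In the second example, $K=1$ throughout, and the cuts trap the iterates near a vertex.

**Example 3.2.** Fix any $\varepsilon>0$, and take
$$p=2,\quad a_1=(1,0),\quad a_2=(-1,0),\quad a_3=(0,1),\quad \lambda=(1,2,4).$$
First consider unit weights. Then $O_{(1,2,3)}=\{x_1\ge0,\ x_1+x_2\le0\}$ is a sector of angle $\pi/4$ with apex $0$. Near $0$ all gaps are below $\delta$, so $K=1$. Also $\partial_2F_\beta<0$ near $0$ for every $\beta$, so no point there is optimal.

At $0$ all the $c_{ij}$ are equal. As $x$ tends to $0$ along either side of the sector, we therefore obtain the following limits, with $\beta=(1,2,3)$.

| Side | $\beta'$ | $y^\alpha$ | $\alpha^*$ | $y^{\alpha^*}$ |
|---|---|---|---|---|
| $B_{12}$ | $(2,1,3)$ | $(2\alpha-1,\,4)/7$ | $1/2$ | $(0,\,4/7)$ |
| $B_{23}$ | $(1,3,2)$ | $(-1-2\alpha,\,4-2\alpha)/7$ | $3/4$ | $(-5/14,\,5/14)$ |

In both rows, $y^0\notin O_\beta$, $y^1\notin O_{\beta'}$, and $\alpha^*$ is the only zero of $\xi$ and is simple. The point $y^{\alpha^*}$ lies beyond the apex and outside $O_\beta\cup O_{\beta'}$. These properties persist under small changes of $x$ and of the weights.

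Now take $\omega_1>\omega_2>\omega_3$ close to $1$. The sets $\{d_1\le d_2\}$ and $\{d_2\le d_3\}$ become large discs. Their intersection $O_{(1,2,3)}$ is a lens with a non-optimal corner $v$ near $0$, and $V$ consists of its two corners.

Let $x\ne v$ be near $v$ on one side of the lens. The trial point $y$ lies on the same circle as $x$, beyond $v$. The open chord $(x,y)$ lies inside that circle, so the step is cut at a point $x^+\ne v$ on the other side of the lens.

As the weights tend to $1$, the arcs straighten. In the triangle $xvx^+$, the angle at $x$ then tends to $0$ and the angle at $v$ tends to $\pi/4$, uniformly in $x$. For weights close enough to $1$, the law of sines gives
$$\|x^+-v\|_2\le\tfrac12\|x-v\|_2.$$
Thus the iterates alternate between the two sides and converge to $v\ne x^*$, although $\xi'(\alpha^*)\ne0$ at every step.

## 4. The algorithm and properties

The *original algorithm* is the procedure of Section 3. The *safeguarded algorithm* makes two changes, one for each example.

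**(S1)** In (3), replace $m-\delta$ by $m$.

**(S2)** After computing $x^+$, if some vertex within distance $\delta$ of $x^+$ has a smaller objective value, replace $x^+$ by such a vertex.

A sequence that stops at $x^*$ is regarded as converging to $x^*$.

**Theorem 4.1.** *Assume that $1\le p\le2$, $\varepsilon>0$, all $\omega_i>0$, $0\le\lambda_1\le\dots\le\lambda_M$ with $\lambda_M>0$, and $V$ is finite. For every starting point:*

(i) *The iterates of the original algorithm converge. Their limit is $x^*$ unless it belongs to $\Gamma\cup V$.*

(ii) *The iterates of the safeguarded algorithm converge to $x^*$.*

**Proof.** We treat both algorithms together and may assume that the sequence is infinite.

*Descent.* Consider Steps 1–3 at an iterate $x\notin V$, and write $G=G^\alpha$. By (2), (4), (5), the convexity of $H$ and Lemma 2.1,
$$F(x^+)=H(x^+)\le(1-\rho)F(x)+\rho\,G(y)\le F(x)-\frac{\rho K}{2}\sum_j\frac{(\partial_jG(x))^2}{C_j}. \tag{6}$$
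By (2) and the convexity of $G$,
$$0<F(x)-F(x^*)\le G(x)-G(x^*)\le\nabla G(x)\cdot(x-x^*). \tag{7}$$
So $F$ decreases strictly at every iteration, and no vertex is visited twice. After discarding finitely many terms, no iterate is a vertex. In particular, (S2) makes no further replacement.

*Convergence.* The iterates stay in the compact set $\{F\le F(x^0)\}$. If $F(x^q)\to F(x^*)$, then $x^q\to x^*$ by uniqueness of the minimizer, and we are done. Suppose from now on that $\lim F(x^q)>F(x^*)$.

By (7), the gradients $\nabla G(x^q)$ are bounded away from zero. By compactness, the $C_j$ are bounded above and away from zero, and $D^\alpha$ and $\eta$ are bounded, uniformly in $q$. Hence (6) gives $F(x^q)-F(x^{q+1})\ge c\,\rho_qK_q$ for a constant $c>0$, and so
$$\sum_q\rho_qK_q<\infty. \tag{8}$$
Since $x^{q+1}-x^q=-\rho_qK_qD^\alpha$, the sequence converges to some point $\bar x$.

*The limit.* Suppose that (S1) is used or that $\bar x\notin\Gamma$. In the first case, the numerator in (3) exceeds $\delta$. In the second, all gaps eventually stay a fixed distance from $\delta$. Either way, $K_q$ is bounded away from zero. Then $\rho_q\to0$ by (8), so all sufficiently late steps are cut.

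Each late iterate therefore lies on a bisector that does not contain the preceding iterate. It follows that at least two bisectors contain infinitely many iterates. Bisectors are closed, so $\bar x\in V$. This proves (i).

For the safeguarded algorithm, $\bar x$ is then a vertex with $F(\bar x)<F(x^q)$ for all $q$. It lies within distance $\delta$ of all late iterates, so (S2) would have made a replacement. This contradiction proves (ii). □

**Remark 4.1.** Neither exception in (i), and neither safeguard in (ii), can be dropped. Example 3.1 has no vertices, so its limit lies in $\Gamma$ and (S2) has no effect. In Example 3.2, all gaps stay below $\delta$, so the limit lies in $V\setminus\Gamma$ and (S1) has no effect.

**Remark 4.2.** The examples locate two errors in the published proof. First, it assumes that an accumulation point violating the strict inequalities [7, (6)] can be approached by iterates that also violate them. This is false in Example 3.1. Second, it removes the vertices from the chosen subsequence, but that does not prevent the limit from being a vertex, as in Example 3.2.

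## 5. Concluding remarks

The convergence analysis reduces to inequality (6), which treats interior steps, bisector steps and cut steps alike. When $V$ is finite, the method can miss the optimum only through vanishing stepsizes near $\Gamma$ or repeated cuts near a vertex. The hypothesis $\xi'(\alpha^*)\ne0$ excludes neither failure, and it is unnecessary once both are prevented.

Safeguard (S1) costs nothing, whereas (S2) requires finding nearby vertices. One can omit (S2) by starting at a point with $F(x^0)\le F(v)$ for all $v\in V$, since strict descent then rules out a limit in $V$. We have not studied the practical cost of either option.

## Appendix A

At a vertex $x\ne x^*$, let $\Sigma=\{\beta:F_\beta(x)=F(x)\}$, and let $D_\beta$ be the Weiszfeld direction of $F_\beta$ at $x$. The search in [7, Section 4.2.2] tries the following in order.

1. Points $x-KD_\beta$, with $\beta\in\Sigma$ and a prescribed $K\in(0,1]$. Such a point is accepted if it lies in $O_\beta$.
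2. The points $z_\beta$, $\beta\in\Sigma$, in direction $-D_\beta$ on the boundary $S$ of a small neighborhood of $x$, which we take to be a disc. Such a point is accepted if it lies in $O_\beta$.
3. The best point of $S$ on a bisector through $x$.

**Lemma A.1.** *If the disc is small enough, this search returns a point $x^+$ with $F(x^+)<F(x)$.*

**Proof.** For $\beta\in\Sigma$ we have $\nabla F_\beta(x)\ne0$, since otherwise $x$ would minimize $F_\beta$ and hence $F$. Lemma 2.1 therefore settles the first case.

As $r\to0$, the function $u\mapsto(F_\beta(x+ru)-F_\beta(x))/r$ converges in $C^1$ on the unit circle to $\nabla F_\beta(x)\cdot u$, which has two simple zeros. So, for a small disc,
$$A_\beta=\{z\in S:F_\beta(z)<F(x)\}$$
is an arc containing $z_\beta$. This settles the second case.

For the third, take the disc so small that it excludes $x^*$ and meets only bisectors through $x$. The point $z$ of $S$ on $[x,x^*]$ has $F(z)<F(x)$. Choose $\beta$ with $z\in O_\beta$. Then $x\in O_\beta$, so $\beta\in\Sigma$ and $z\in A_\beta$. Since $z_\beta$ was rejected, the subarc of $A_\beta$ from $z$ to $z_\beta$ leaves $O_\beta$. It does so at a point of a bisector through $x$, and there $F=F_\beta<F(x)$. □
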